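# The Round Cost of Re-Testing: Pure Exploration with Faulty Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive round model, PAC top-$k$ arms can be identified with optimal query complexity in about $\log^* n$ rounds, and the double test that confirms promising arms can be postponed to the last round. We ask whether re-testing can still be postponed when up to $f$ tests of each arm are arbitrarily wrong. The answer depends on whether the arms fail together. For constant $f$, $k$ and error probability, the optimal number of rounds is $\log^* n\pm O(1)$ if whole rounds fail, and $(f+1)\log^* n\pm O(1)$ if each arm has its own faulty rounds. We give matching upper and lower bounds for every $f$, for failure groups of every size, and for every query budget above a constant multiple of the minimum. Under a round limit $R$, we determine the exact number of iterated logarithms in the query complexity. It is $R-f$ for oblivious round faults, $R-2f$ for adaptive round faults, and $\lceil (R-2f)/(f+1)\rceil$ for per-arm faults.

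## 1 Introduction

In top-$k$ arm identification, a learner samples $n$ unknown reward distributions to find the $k$ with the largest means. In the *adaptive round* model, samples are ordered in batches, and the rewards of a batch arrive together. Jin, Shi, Xiao and Chen [1] give two PAC algorithms in this model. The first follows each screening round with a *double test* of a few promising arms, and takes $2\log^*_{k/\delta}(n)$ rounds. The second saves the factor 2 by postponing all double tests to the end.

The double test of [1] removes selection bias. In practice, tests are also repeated because a test can simply be wrong, however many samples it contains.

**Medical trials.** A spoiled reagent can invalidate every measurement that a laboratory makes in one round. All drugs tested in that laboratory are affected together.

**Online advertisement.** A logging error distorts the click counts of all websites on the same day. Bot traffic, in contrast, hits different websites on different days.

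**Crowdsourcing.** A reliable worker can have a bad day, and an unreliable one can obtain the answers to one test.

This paper asks when re-tests can be postponed in the presence of such faults. Equivalently, do faults add to the $\log^* n$ rounds, or multiply them?

### 1.1 Problem Formulation

There is a set $S$ of $n$ arms. Arm $i$ has i.i.d. rewards in $[0,1]$ with mean $\theta_i$, and $r^*$ denotes the arm with the $r$-th largest mean. As in [1], a set $V$ of $k$ arms is *$\epsilon$-optimal* if, for every $r\le k$, it contains $r$ arms with mean larger than $\theta_{r^*}-\epsilon$. We assume $k\le n/2$, $\epsilon\le 1/16$ and $\delta\le 1/4$.

The arms are partitioned into known *groups* of size $s$. For each group, an adversary may make at most $f$ rounds *faulty*, and replace the rewards of that group in these rounds by arbitrary values in $[0,1]$. The other rounds are *sound* for the group. The learner knows $f$, but not the faulty rounds. We call the case $s=n$ *round faults* and the case $s=1$ *arm faults*.

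An *oblivious* adversary fixes the faulty rounds and the replacement distributions in advance. An *adaptive* adversary decides after seeing the history and the true rewards of the current round.

An algorithm is *correct* if it returns an $\epsilon$-optimal set with probability at least $1-\delta$, for every instance and adversary. Its query complexity is the largest number of pulls it can make. We study the two PAC problems of [1] in this model.

- **Problem 1 (query budget).** Given $bn/\epsilon^2$ pulls, find the least round limit $R^*$ that admits a correct algorithm.
- **Problem 2 (round limit).** Given $R$ rounds, find the least query complexity $T^*$ of a correct algorithm.

Logarithms are natural, and $[t]=\{1,\dots,t\}$. For $x\ge1$, let $\mathrm{ilog}^{(0)}(x)=x$ and $\mathrm{ilog}^{(r+1)}(x)=\max\{1,\log \mathrm{ilog}^{(r)}(x)\}$. Let $\log^*x$ be the least $r$ with $\mathrm{ilog}^{(r)}(x)=1$. We write
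$$\log^*_b(n)=\max\{0,\log^*n-\log^*b\},$$
which is within an additive constant of the base-$b$ iterated logarithm used in [1]. For $b\ge e$, the definitions give
$$L\ge\log^*_b(n)+2\ \Longrightarrow\ \mathrm{ilog}^{(L)}(n)\le\log b. \tag{1}$$
Throughout, $w=3(f+1)$ and $\lambda=12\log(wk/\delta)$.

### 1.2 State of the Art

Without faults, Jin et al. [1] achieve $O(\frac{n}{\epsilon^2}(\mathrm{ilog}^{(R)}(n)+\log\frac k\delta))$ pulls in $R$ rounds. (This is the cost of their Algorithm 2, written with natural logarithms.) The term $\log\frac k\delta$ is necessary [5]. Iterated-logarithm lower bounds are due to Goyal and Saks [3], Agarwal et al. [2], and Cohen-Addad et al. [4].

These algorithms rely on every round being sound. We know of no earlier analysis with faulty rounds. The direct remedy is to repeat every round $2f+1$ times and take medians. It multiplies the number of rounds by $2f+1$, and leaves only $\lfloor R/(2f+1)\rfloor$ iterated logarithms under a round limit.

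### 1.3 Our Results

All constants in the two theorems are universal.

**Theorem 1.** *There are constants $C,c>0$ such that, for every $f$, every $s$ and every $b\ge C(\log\frac k\delta+f\epsilon)$, against the adaptive adversary,*
$$c\,\frac{f^2}{b}-C(f+1)\ \le\ R^*-\Big(\log^*_b(n)+f\cdot\log^*_{bs}(n)\Big)\ \le\ C\,\frac{f^2}{b}+C(f+1).$$
*Without the term $cf^2/b$, the lower bound also holds against the oblivious adversary.*

The condition on $b$ is necessary up to a constant factor, by [5] and Lemma 6. We also always have $R^*\ge 2f+1$.

For constant $f,k,\delta$ and $O(n/\epsilon^2)$ pulls, Theorem 1 reads
$$R^*=\log^*s+(f+1)(\log^*n-\log^*s)\pm O(1).$$
So round faults add to the round complexity, and arm faults multiply it. With one fault per arm, the factor 2 that [1] removes becomes unavoidable. Groups as small as $\log\log\log n$ already restore additivity.

For large $f=O(1/\epsilon)$, the theorem also shows that faults need not increase the query complexity at all. At the fault-free budget, round faults cost $\Theta(f+f^2/\log\frac k\delta)$ additional rounds, regardless of $n$.

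| Faults | Source | Number of rounds |
|---|---|---|
| None | [1] | $\log^*_{k/\delta}(n)+O(1)$ |
| Any $s$ | [1] with repetition | $(2f+1)\log^*_{k/\delta}(n)+O(1)$ |
| Round faults | This paper (tight) | $\log^*_{k/\delta}(n)\pm O(1)$ |
| Arm faults | This paper (tight) | $(f+1)\log^*_{k/\delta}(n)\pm O(1)$ |

Table 1: Problem 1, for constant $f$ and $O(\frac n{\epsilon^2}\log\frac k\delta)$ pulls.

**Theorem 2.** *Let $R\ge 2f+1$, and define $L$ and $j$ by Table 2. Then*
$$T^*=O\Big((f+1)\frac{n}{\epsilon^2}\Big(\frac{\mathrm{ilog}^{(L)}(n)}{j}+\log\frac{(f+1)k}{\delta}\Big)\Big).$$
*If $\mathrm{ilog}^{(L)}(n)\ge 10j\lambda$, then*
$$T^*=\Theta\Big(\frac{f+1}{j}\cdot\frac{n}{\epsilon^2}\cdot\mathrm{ilog}^{(L)}(n)\Big).$$

| Faults | Adversary | $L$ | $j$ |
|---|---|---|---|
| Round faults | oblivious | $R-f$ | $1$ |
| Round faults | adaptive | $R-2f$ | $1$ |
| Arm faults | either | $\lceil (R-2f)/(f+1)\rceil$ | $R-2f-(L-1)(f+1)$ |

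Table 2: Parameters for Problem 2. In every case $1\le j\le f+1$.

For fixed $R,f,k,\delta$, the condition of Theorem 2 holds for all large $n$. For example, with five rounds and one fault, the optimal query complexities in the three rows have four, three and two iterated logarithms. Repetition achieves only one.

## 2 PAC Subset Selection with Faults

### 2.1 Pipelined Re-Testing

Algorithm 1 has $L$ *levels*. Higher levels hold fewer arms and test them more precisely. Each level stays open for several rounds, and the levels overlap in time. A good arm can be delayed only $f$ times in the whole run, so we pay for these delays once.

The algorithm has three modes, OBLIVIOUS, ROUND and ARM, for the three rows of Table 2. It takes an integer $1\le j\le f+1$, which equals 1 outside ARM mode. It can be run on any $n\ge k$ arms.

**Sample sizes and quotas.** While $L\ge2$ and $\mathrm{ilog}^{(L-1)}(n)\le\lambda$, decrease $L$ by one. Put $\eta=\epsilon/7$, $j_1=j$, and $j_\ell=1$ for $\ell\ge2$. Define
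$$y_\ell=\mathrm{ilog}^{(L-\ell+1)}(n),\qquad m_\ell=\Big\lceil\frac{2(\lambda+y_\ell/j_\ell)}{\eta^2}\Big\rceil,\qquad q_\ell=\Big\lceil\frac{n}{w\,y_{\ell+1}^2}\Big\rceil\quad(\ell<L).$$
A *test* at level $\ell$ consists of $m_\ell$ fresh pulls in one round. Its *result* is their empirical mean.

**Scores.** Each level is guarded or plain.

- At a *guarded* level, $g_\ell=f+j_\ell$. The score of an arm is the $g_\ell$-th largest of its results at that level, or $-\infty$ if it has fewer results.
- At a *plain* level, $g_\ell=1$. The score of an arm is its latest result at that level.

ARM mode guards all levels, ROUND mode guards only level $L$, and OBLIVIOUS mode guards none. Let $G_\ell=g_1+\dots+g_\ell$ and $G_0=0$. Level $\ell$ is *open* in rounds $G_{\ell-1}+1,\dots,G_\ell+f$. These are at most $w$ rounds.

---
**Algorithm 1** Pipelined Re-Testing

1. **Input:** $S,k,\epsilon,\delta,f,L,j$ and the mode.
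2. Set $S_1\leftarrow S$, and $S_\ell\leftarrow\varnothing$ for $1<\ell<L$.
3. If $L\ge2$, draw a uniformly random set $W$ of $\lceil n^{3/4}\rceil$ arms, and set $S_L\leftarrow W$.
4. **For** $t=1,\dots,G_L+f$:
   - At every open level $\ell$, test each arm of $S_\ell$ and update its score.
   - At every open level $\ell<L$, add to $S_{\ell+1}$ the $q_\ell$ best-scoring arms among those just tested (all of them, if there are fewer).
   - If level $L$ is open, let $V_t$ be the $k$ best-scoring arms just tested there.
5. In ROUND or ARM mode, **return** the last $V_t$.
6. In OBLIVIOUS mode, also take a *held-out* test of every arm, with $\lceil2\lambda/\eta^2\rceil$ pulls, in each of rounds $1,\dots,2f+1$. **Return** the $k$ arms of $\bigcup_tV_t$ with the largest median held-out result.
---

The *reserve* $W$ plays the role of the stored set $S'$ in [1]. Drawing it at the start follows sampling-based selection [8, 4]. If many arms are nearly optimal, the reserve contains $k$ of them. If few are, they cannot crowd one another out of a quota. In OBLIVIOUS mode, the held-out tests form a double test that is taken before the candidates are known.

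### 2.2 Bounding the Error, Query Complexity, and Round Number

The proofs for this section are in Appendix B.

**Lemma 1.** *Algorithm 1 is correct in ARM mode against adaptive faults with any group structure, in ROUND mode against adaptive round faults, and in OBLIVIOUS mode against oblivious round faults.*

**Lemma 2.** *Algorithm 1 makes $O(\frac{wn}{\epsilon^2}(\lambda+\mathrm{ilog}^{(L)}(n)/j))$ pulls. It uses at most $(L-1)(f+1)+j+2f$ rounds in ARM mode, $L+2f$ rounds in ROUND mode, and $\max\{L+f,2f+1\}$ rounds in OBLIVIOUS mode.*

Lemmas 1 and 2 give the upper bound of Theorem 2.

### 2.3 Top-$k$ Arm Selection with a Query Budget

To remove the factor $w$ from the query complexity, we first reduce the number of arms with a slower but cheaper test. Its guarantee is a single-arm form of the untrusted-batches rate of Qiao and Valiant [7]. We prove it because we need its precise dependence on the number of batches.

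**Lemma 3.** *Let $0<\alpha<1$ and $B\ge1+f\alpha$. Against the adaptive adversary, the mean of an arm can be estimated within $\alpha$, with failure probability at most $e^{-B}$, using $O(B/\alpha^2)$ pulls and $O(f+1+f^2/B)$ rounds.*

After this reduction, Algorithm 2 selects within each group, where faults are shared and re-tests can be postponed. It guards every level only when comparing different groups. Below, $\beta=b/C_1$ for a large constant $C_1$.

---
**Algorithm 2** Re-Testing within a Budget

1. Set $S'\leftarrow S$. **For** $r=1,2,\dots$, while $|S'|>n/w^2$:
   - Estimate all arms of $S'$ in parallel by Lemma 3, with $\alpha_r=2^{-r}\epsilon/8$ and $B_r=2^{r+1}\beta$.
   - Let $q=\lfloor e^{-\beta}|S'|\rfloor$. If $q<2k$, **return** the $k$ arms with the best estimates. Otherwise keep the best $q$ in $S'$.
2. In parallel, in each group with more than $k$ surviving arms, run Algorithm 1 on these arms in ROUND mode. Use accuracy $\epsilon/3$, failure probability $\delta/(4k)$ and $L=\log^*_b(s)+2$. Keep only its output from that group.
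3. Run Algorithm 1 on all surviving arms in ARM mode. Use accuracy $\epsilon/3$, failure probability $\delta/4$, $j=1$ and $L=\log^*_{bs}(n)+2$. **Return** its output.
---

**Lemma 4.** *For $b$ as in Theorem 1, Algorithm 2 is correct against the adaptive adversary. It makes at most $bn/\epsilon^2$ pulls in $\log^*_b(n)+f\log^*_{bs}(n)+O(f+1+f^2/b)$ rounds.*

## 3 Lower Bounds

### 3.1 Needles and Decoys

The hard instances have one good arm, the *needle*. The learner can afford a more precise test only after it has reduced the number of suspects. We delay each reduction by $f$ rounds with *decoys*, which are bad arms that imitate the needle during those rounds. Different decoys serve different levels, so the delay recurs although no arm has more than $f$ faults.

Fix an algorithm with $R$ rounds and at most $T$ pulls, and include its random seed in the transcript. An arm is *shown low* in a round if its observed rewards are Bernoulli$(1/2)$. It is *shown high* if they are Bernoulli$(1/2+4\epsilon)$. For a set $A$ of rounds, let $N_i(A)$ be the number of pulls of arm $i$ in $A$. Let $Z_i(A)$ be the log-likelihood ratio, high against low, of their observed rewards.

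A construction consists of a set $U$ of arms, a set $H$ of rounds, and a distribution $\pi$ on sets $D\subseteq H$ with $|D|\le f$. Unless stated otherwise, $U=S$. It defines the following laws of the transcript.

- Under $P_0$, each group independently draws $D\sim\pi$ and a uniformly random member, its decoy. The decoy is shown high in the rounds of $D$. Everything else is shown low.
- Under $P_i$, for $i\in U$, the group of $i$ has no decoy, and $i$ is shown high exactly in $H$. The other groups behave as under $P_0$.
- Under $\bar P$, we draw $I$ uniformly from $U$ and then follow $P_I$.

Under $P_i$, the true mean of arm $i$ is $1/2+4\epsilon$, and the other true means are $1/2$. If $|H|\ge R-f$, then $P_i$ is a mixture of oblivious adversaries. A correct algorithm then has $\bar P(I\in V)\ge3/4$.

Let $\Lambda_i(t)$ be the likelihood ratio of $P_i$ against $P_0$ after round $t$. The factors from the algorithm and the other groups cancel, so
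$$\Lambda_i(t)=\frac{\exp Z_i(H\cap[t])}{\sum_D\pi(D)\,\frac1s\sum_{d\text{ in the group of }i}\exp Z_d(D\cap[t])}.$$
Keeping a single $D$ in the denominator gives
$$\log\Lambda_i(t)\le\kappa(D)+Z_i\big((H\setminus D)\cap[t]\big), \tag{2}$$
where $\kappa(\varnothing)=\log(1/\pi(\varnothing))$, and $\kappa(D)=\log(s/\pi(D))$ otherwise. Thus the rounds of $D$ contribute at most $\kappa(D)$ to the evidence for $i$, however often $i$ is pulled in them.

### 3.2 Bounding the Evidence

The next lemma uses the level-by-level growth argument of fault-free lower bounds [3, 2]. A likelihood-ratio form of that argument appears in [6]. Condition (c), which we obtain from Eq. (2), lets one level span many rounds. The proofs for this section are in Appendix C.

**Lemma 5.** *Let $A_1,\dots,A_L\subseteq H$ be nonempty. Let $u_1\ge100$, $u_{\ell+1}=e^{u_\ell}$ and $u_L\le\log n$. Put $\tau_\ell=\max A_{\ell+1}-1$ for $\ell<L$, and fix $\tau_L\le R$. Suppose that*

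*(a) $\epsilon^2T\le e^{u_1/4}|U|$;*

*(b) $\epsilon^2\,\bar{\mathbf E}[N_I(A_1)]\le10^{-4}u_1$;*

*(c) $\log\Lambda_i(t)\le u_\ell/4+Z_i(A_\ell\cap[t])$ for all $i\in U$, $\ell\le L$ and $0\le t\le\tau_\ell$.*

*Then $\bar P(\Lambda_I(\tau_L)>\sqrt n)\le0.1$. If also $\tau_L=R$, $U=S$ and $k\le\sqrt n/4$, then $\bar P(I\in V)\le0.35$.*

**Lemma 6.** *No algorithm with $R\le2f$ is correct, even against oblivious round faults. No algorithm with $b\le f\epsilon/60$ is correct against the adaptive adversary. For $b$ as in Theorem 1, every algorithm that is correct against the adaptive adversary has*
$$R\ge\Big\lfloor\frac{f^2}{3600b}\Big\rfloor+\log^*_b(n)+f\log^*_{bs}(n)-O(f+1).$$
*Against the oblivious adversary, this inequality holds without its first term.*

**Lemma 7.** *In each row of Table 2, if $\mathrm{ilog}^{(L)}(n)\ge10j\lambda$, then $T^*>10^{-5}\,\frac{f+1}{j}\cdot\frac n{\epsilon^2}\,\mathrm{ilog}^{(L)}(n)$.*

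Lemmas 4 and 6 prove Theorem 1. Lemmas 1, 2 and 7 prove Theorem 2.

## 4 Related Work

**Exploration in few rounds.** Worst-case trade-offs between rounds and queries are studied in [1, 2, 3, 4], and for aggregate feedback in [6]. Instance-dependent batch complexity is studied in [14, 15, 16]. In all these models, enough samples make a single round reliable.

**Corrupted bandits.** Earlier models bound the total amount of corruption [9, 10] or contaminate individual samples at random [11]. Batched regret minimization under a total corruption budget is studied in [12]. Our adversary is charged per round, so it can corrupt nearly all samples of an algorithm that concentrates them in a few rounds. Qiao and Valiant [7] also corrupt whole batches, but their batches are not chosen adaptively.

**Searching with lies.** A fixed number of wrong answers is the setting of Rényi–Ulam games [13]. The contrast between $f$ and $2f$ in Table 2 parallels that between erasures and errors in coding theory. Producing a short list and resolving it with independent data, as in OBLIVIOUS mode, follows the idea of semi-verified learning [17].

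## 5 Conclusion

Re-tests can be postponed when arms fail together. When arms fail separately, every level of elimination needs $f$ additional rounds. We determined the round complexity across all group sizes, and the query complexity at both extremes when the iterated logarithm dominates. The optimal query complexity for a prescribed $R$ outside that regime remains open, as does instance-dependent exact top-$k$ identification with faults.

## References

[1] T. Jin, J. Shi, X. Xiao, E. Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.

[2] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.

[3] N. Goyal, M. Saks. Rounds vs. queries tradeoff in noisy computation. Theory of Computing, 2010.

[4] V. Cohen-Addad, F. Mallmann-Trenn, C. Mathieu. Instance-optimality in the noisy value- and comparison-model. SODA, 2020.

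[5] S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.

[6] Y. Peng, Q. Yang. Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245, 2026.

[7] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.

[8] R. Floyd, R. Rivest. Expected time bounds for selection. Communications of the ACM, 1975.

[9] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[10] Z. Zhong, W. C. Cheung, V. Tan. Probabilistic sequential shrinking: A best arm identification algorithm for stochastic bandits with corruptions. ICML, 2021.

[11] J. Altschuler, V.-E. Brunel, A. Malek. Best arm identification for contaminated bandits. JMLR, 2019.

[12] A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. arXiv:2502.07514, 2025.

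[13] A. Pelc. Searching games with errors: fifty years of coping with liars. Theoretical Computer Science, 2002.

[14] C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.

[15] T. Jin, Y. Yang, J. Tang, X. Xiao, P. Xu. Optimal batched best arm identification. NeurIPS, 2024.

[16] A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

[17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.

## A Concentration Inequalities

Besides Markov's and Chebyshev's inequalities, we use the following.

**Hoeffding's inequality.** The average of $m$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.

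**DKW inequality [18].** The empirical distribution function of $r$ i.i.d. variables differs somewhere from the true one by more than $\rho$ with probability at most $2e^{-2r\rho^2}$.

**Ville's inequality.** A nonnegative supermartingale that starts at 1 ever reaches $e^u$ with probability at most $e^{-u}$.

**Pinsker's inequality.** The total variation distance between two laws is at most $\sqrt{\mathrm{KL}/2}$.

## B Proofs of Lemmas in Section 2

In the proofs of Lemmas 1 and 2, $L$ is the value after the initial decrease. Always $y_L\ge\log n$. If $L\ge2$, then $y_2>\lambda>29$, $y_{\ell+1}=e^{y_\ell}$ and $y_L=\log n$. Hence $n>(wk/\delta)^{12}\ge12^{12}$. With $h=\lfloor\sqrt n\rfloor$, this gives
$$\sum_{\ell\ge2}\frac1{y_\ell}\le1,\qquad q_\ell\ge\frac{n}{w\,y_{\ell+1}^2}\ge\frac{n^{11/12}}{\log^2n}\ge2h. \tag{3}$$

**Proof of Lemma 1**

*Good events.* For every arm, every level, and every round in which that level is open, draw the true rewards of a test in advance. Call their mean a *clean result*. It is *off* if it differs from the arm's mean by more than $\eta$. By Hoeffding's inequality, at level $\ell$ this has probability at most $2e^{-4\lambda-4y_\ell/j_\ell}$.

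An arm is *misleading at level $\ell$* if at least $j_\ell$ of its clean results there are off. Since $2wk\le e^\lambda$, this has probability at most
$$\big(2w\,e^{-4\lambda-4y_\ell/j_\ell}\big)^{j_\ell}\le e^{-3\lambda-4y_\ell}. \tag{4}$$
Consider three events.

1. No clean result of $1^*,\dots,k^*$ is off. This fails with probability at most $2wke^{-4\lambda}(1+\sum_{\ell\ge2}e^{-4y_\ell})\le2e^{-3\lambda}$.
2. Fewer than $q_\ell/2$ arms are misleading at each level $\ell<L$, and none at level $L$. By Eq. (4) and Markov's inequality, this fails with probability at most $\sum_{\ell<L}2we^{-3\lambda}y_{\ell+1}^{-2}+e^{-3\lambda}\le2e^{-2\lambda}$.
3. If $L\ge2$, then $W$ contains $k$ of the arms $1^*,\dots,h^*$. Their number in $W$ is hypergeometric, with mean $\mu\ge n^{1/4}/2\ge16k/\delta$ and variance at most $\mu$. By Chebyshev's inequality, this fails with probability at most $4/\mu\le\delta/4$.

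These events do not depend on the adversary. Assume that they all hold.

*Scores are not too high.* Suppose arm $i$ is not misleading at level $\ell$. If the level is guarded, the score of $i$ is always at most $\theta_i+\eta$. Otherwise $f+j_\ell$ of its results would exceed this value, and at least $j_\ell$ of them would be clean. If the level is plain, the same bound holds after each sound round in which $i$ is tested. Plain levels occur only with round faults, where all arms have the same sound rounds.

*Leaders reach the last level.* If $L=1$, call all of $1^*,\dots,k^*$ *leaders*. If $L\ge2$, the leaders are those among them with mean larger than $\theta_{h^*}+2\eta$.

Fix a leader $i$. Let $t_1<t_2<\cdots$ be its sound rounds, and put $t_0=0$. Then $p\le t_p\le p+f$. We show by induction that $i\in S_\ell$ after round $t_{G_{\ell-1}}$. This holds for $\ell=1$.

If it holds for $\ell$, then $i$ is tested at level $\ell$ in the $g_\ell$ sound rounds $t_{G_{\ell-1}+1},\dots,t_{G_\ell}$, since the level is open in all of them. By event 1, its score in round $t_{G_\ell}$ is at least $\theta_i-\eta$.

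Suppose $\ell<L$. Any arm that is tested in this round and scores at least as much is misleading, or has mean at least $\theta_i-2\eta>\theta_{h^*}$. By event 2 and Eq. (3), there are fewer than $q_\ell/2+h\le q_\ell$ such arms. Hence $i$ is added to $S_{\ell+1}$, which completes the induction.

*One list is good.* Let $t^*$ be the last round in ROUND and ARM modes, and the $L$-th sound round in OBLIVIOUS mode. In round $t^*$, every arm $i$ tested at level $L$ has score at most $\theta_i+\eta$.

Every leader $i$ has score at least $\theta_i-\eta$ in that round, by the previous step and because guarded scores never decrease. If $L\ge2$, the same holds for every $i\in W$. Indeed, such an arm is tested whenever level $L$ is open, and none of its clean results there is off.

Fix $r\le k$. If $r^*$ is a leader, then so are $1^*,\dots,r^*$, and they all score at least $\theta_{r^*}-\eta$. Otherwise, by event 3, there are $k$ reserve arms that score at least $\theta_{h^*}-\eta\ge\theta_{r^*}-3\eta$. In both cases, the $r$ best-scoring arms have mean at least $\theta_{r^*}-4\eta$. So $V_{t^*}$ is $\epsilon$-optimal.

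*OBLIVIOUS mode.* The set $\bigcup_tV_t$ has at most $(f+1)k$ arms. Because the adversary is oblivious, this set is independent of the clean held-out results. Therefore, except with probability $2(f+1)(2f+1)ke^{-4\lambda}\le e^{-2\lambda}$, none of its arms has a clean held-out result that is off.

At least $f+1$ of the $2f+1$ held-out results of each arm are clean, so each of these medians is within $\eta$ of the mean. Since $V_{t^*}\subseteq\bigcup_tV_t$, the best $r$ returned arms have mean at least $\theta_{r^*}-6\eta>\theta_{r^*}-\epsilon$.

In every mode, the failure probability is at most $\delta/4+5e^{-2\lambda}\le\delta$. □

**Proof of Lemma 2**

The round bounds follow by evaluating $G_L+f$. Decreasing $L$ does not increase them, and it leaves $y_1$ at most the larger of $\lambda$ and its original value.

Level 1 and the held-out tests cost $O(wn\epsilon^{-2}(\lambda+y_1/j))$. Apart from the reserve, level $\ell\ge2$ holds at most $wq_{\ell-1}\le2n/y_\ell^2$ arms. Each is tested at most $w$ times, with $m_\ell=O(y_\ell/\epsilon^2)$ pulls per test. By Eq. (3), these levels cost $O(wn/\epsilon^2)$ in total. The reserve costs $O(wn^{3/4}\log n/\epsilon^2)=O(wn/\epsilon^2)$. □

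**Proof of Lemma 3**

*Case 1: $B\ge f+1$.* Take one test in each of $4f+1$ rounds, with $\lceil3B/((f+1)\alpha^2)\rceil$ pulls each, and return the median result. If it errs by more than $\alpha$, then so do at least $f+1$ clean results. This has probability at most
$$2^{4f+1}\big(2e^{-6B/(f+1)}\big)^{f+1}\le32^{f+1}e^{-6B}\le e^{-B}.$$

*Case 2: $B<f+1$.* Put
$$r=\lceil64(f+1)^2/B\rceil,\qquad\rho=\sqrt{B/r},\qquad m=\lceil(44\rho/\alpha)^2\rceil.$$
Then $f/r\le\rho\le1/8$. We use $r$ rounds of $m$ pulls. Since $(f+1)\alpha\le B$, the cost is at most $44^2B/\alpha^2+r=O(B/\alpha^2)$.

Replace each observed reward $x$ by a bit that equals 1 with probability $x$. In each round, record the sum of the bits plus an independent uniform variable on $[0,1]$. Without faults, the records would be i.i.d. copies of $K+\xi$, where $K\sim\mathrm{Bin}(m,\theta)$, $\theta$ is the mean of the arm, and $\xi$ is uniform.

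Let $F(p,x)=\Pr(\mathrm{Bin}(m,p)+\xi>x)$, which is continuous in both arguments and nondecreasing in $p$. Let $\hat x$ be a median of the observed records. Return a value $\hat\theta\in[0,1]$ that minimizes $|F(\hat\theta,\hat x)-1/2|$.

At most $f$ records are altered. By the DKW inequality, except with probability $2e^{-2B}\le e^{-B}$,
$$|F(\hat\theta,\hat x)-\tfrac12|\le|F(\theta,\hat x)-\tfrac12|\le\rho+f/r\le2\rho\le\tfrac14. \tag{5}$$

It remains to bound the slope of $F$. Fix $x$ and $p\in(0,1)$ with $F=F(p,x)\in[1/4,3/4]$. Let $K\sim\mathrm{Bin}(m,p)$, $\sigma^2=mp(1-p)$, $z=\lfloor x\rfloor$ and $\psi(K)=\Pr(K+\xi>x\mid K)$. Differentiating the binomial weights gives $\partial_pF=(m/\sigma^2)\,\mathrm{Cov}(\psi(K),K)$. Since $\psi$ equals 0 below $z$ and 1 above $z$,
$$\mathrm{Cov}(\psi(K),K)=(1-F)\,\mathbf E(K-z)_++F\,\mathbf E(z-K)_+\ge\tfrac14\mathbf E|K-z|\ge\tfrac18\mathbf E|K-mp|.$$
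The fourth central moment of $K$ is at most $\sigma^2(1+3\sigma^2)\le7m\sigma^2/4$. By Hölder's inequality,
$$\mathbf E|K-mp|\ge\frac{\sigma^3}{\sqrt{\mathbf E(K-mp)^4}}\ge\frac{\sigma^2}{\sqrt{7m/4}}.$$
Hence $\partial_pF\ge\sqrt m/11$. By Eq. (5) and monotonicity, this applies at $x=\hat x$ to every $p$ between $\theta$ and $\hat\theta$. So $|\hat\theta-\theta|\le44\rho/\sqrt m\le\alpha$. □

**Proof of Lemma 4**

We take $C\ge3C_1$, so that $\beta\ge3(\log\frac k\delta+f\epsilon)$ and $e^\beta\ge64$. In particular, Lemma 3 applies in every iteration. Say that a step *loses at most $x$* if each of the $k$ largest surviving means, taken in sorted order, drops by at most $x$.

*Correctness.* In iteration $r$ of Step 1, call an estimate accurate if its error is at most $\alpha_r$.

If $q<2k$, then $|S'|<2ke^\beta$. Except with probability $2ke^{\beta-B_r}$, all estimates are accurate, and the iteration loses at most $2\alpha_r$.

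If $q\ge2k$, then except with probability $(k+4e^\beta)e^{-B_r}$, the best $k$ arms of $S'$ have accurate estimates and fewer than $q/2$ estimates are inaccurate. Suppose one of those $k$ arms is discarded. Then at least $q/2\ge k$ kept arms have accurate estimates that are no smaller than its estimate. Their means are at most $2\alpha_r$ below its mean, so again the iteration loses at most $2\alpha_r$.

Thus Step 1 loses at most $\epsilon/4$, except with probability $\sum_r5ke^{\beta-B_r}\le10ke^{-3\beta}\le\delta/2$.

In Step 2, at most $k$ groups contain one of the best $k$ survivors. All their runs succeed except with probability $\delta/4$. If a group contains $r'$ of the best $r$ survivors, it then keeps $r'$ arms with means at most $\epsilon/3$ below the $r$-th best surviving mean. Summing over groups shows that Step 2 loses at most $\epsilon/3$.

Step 3 loses at most $\epsilon/3$, except with probability $\delta/4$. The total loss is less than $\epsilon$.

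*Pulls.* Step 1 costs $\sum_rne^{-(r-1)\beta}\,O(8^r\beta/\epsilon^2)=O(\beta n/\epsilon^2)$. Choose $C_1$ so that this is at most $bn/(2\epsilon^2)$.

At most $n/w^2$ arms enter Step 2. By Lemma 2 and Eq. (1), it costs $O(\frac{n}{w\epsilon^2}\log\frac{wkb}{\delta})$.

Step 3 receives $n'\le\min\{n/w^2,nk/s\}$ arms and costs $O(\frac{wn'}{\epsilon^2}\log\frac{wkbs}{\delta})$. Here $\log s\le\log k+\log(n/n')$, and $wn'\log(n/n')\le w\sqrt{nn'}\le n$.

So Steps 2 and 3 together cost $O(\frac n{\epsilon^2}\log\frac{kb}\delta)$. This is at most $bn/(2\epsilon^2)$ when $C$ is large.

*Rounds.* Step 1 has at most $1+2\log w/\beta$ iterations. It takes
$$O\big(w+w\log w/\beta+f^2/\beta\big)=O(f+1+f^2/b)$$
rounds. Steps 2 and 3 take at most $\log^*_b(s)+(f+1)\log^*_{bs}(n)+O(f+1)$ rounds. Finally, $\log^*_b(s)+\log^*_{bs}(n)\le\log^*_b(n)$, because $s\le n$ and $\log^*(bs)\ge\max\{\log^*b,\log^*s\}$. □

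## C Proofs of Lemmas in Section 3

Intervals below are sets of integers.

**Proof of Lemma 5**

Define the events
$$\mathcal N_\ell=\{\epsilon^2N_I(A_\ell)\le u_\ell/512\},\qquad\mathcal Z_\ell=\Big\{\max_{t\ge0}Z_I(A_\ell\cap[t])\le u_\ell/4\Big\}.$$
By (b) and Markov's inequality, $\mathcal N_1$ fails with probability at most $0.0512$.

Under the high distribution, the likelihood ratio of one pull has expectation $1+64\epsilon^2$. Since $A_\ell\subseteq H$, the process
$$\exp\big(Z_i(A_\ell\cap[t])-64\epsilon^2N_i(A_\ell\cap[t])\big)$$
is a supermartingale under $P_i$. Ville's inequality gives $\bar P(\mathcal N_\ell\setminus\mathcal Z_\ell)\le e^{-u_\ell/8}$.

The pulls of round $t$ are determined after round $t-1$. Hence, for every $M>0$, a change of measure gives
$$\bar{\mathbf E}\sum_tN_I(\{t\})\,\mathbf 1\{\Lambda_I(t-1)\le M\}\ \le\ \frac M{|U|}\sum_{i\in U}\sum_t\mathbf E_0N_i(\{t\})\ \le\ \frac{MT}{|U|}. \tag{6}$$
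On $\mathcal Z_\ell$, condition (c) gives $\Lambda_I(t-1)\le e^{u_\ell/2}$ for every $t\in A_{\ell+1}$. By Eq. (6), condition (a) and Markov's inequality,
$$\bar P(\mathcal Z_\ell\setminus\mathcal N_{\ell+1})\le\frac{512\,e^{u_\ell/2+u_1/4}}{u_{\ell+1}}\le512\,e^{-u_\ell/4}.$$
Since $u_\ell\ge100\ell$, the event $\mathcal Z_L$ fails with probability at most
$$0.0512+\sum_\ell\big(e^{-u_\ell/8}+512e^{-u_\ell/4}\big)<0.1.$$
On $\mathcal Z_L$, condition (c) gives $\Lambda_I(\tau_L)\le e^{u_L/2}\le\sqrt n$. This proves the first claim. For the second,
$$\bar P(I\in V)\le0.1+\frac{\sqrt n}{n}\sum_iP_0(i\in V)=0.1+\frac k{\sqrt n}\le0.35.\qquad\square$$

**Proof of Lemma 6**

*At most $2f$ rounds.* Take two instances in which disjoint sets of $k$ arms have mean 1 and all other arms have mean 0. Show the first instance in rounds $1,\dots,f$ and the second afterwards. This transcript is possible under both instances, and no output is $\epsilon$-optimal for both.

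*Hiding the needle.* Consider any construction with $H=(a,R]$, and an algorithm with $T\le bn/\epsilon^2$ that is correct against the adaptive adversary. We claim that
$$a\le\frac{f^2}{3600b}\ \text{ or }\ b\le\frac{f\epsilon}{60}\quad\Longrightarrow\quad\bar P(I\in V)\ge0.65. \tag{7}$$
The argument is a sequential form of the indistinguishability bound in [7]. In each round $t\le a$, couple the true rewards of $I$ maximally with a vector of low rewards, and replace them if the two vectors differ. One pull has KL divergence at most $64\epsilon^2$. By Pinsker's inequality, a replacement has conditional probability at most $6\epsilon\sqrt{N_I(\{t\})}$.

This process produces the law $\bar P$. Its first $a$ rounds are independent of $I$, so $\bar{\mathbf E}N_I([a])\le b/\epsilon^2$. Apply the Cauchy–Schwarz inequality, or the bound $\sqrt N\le N$ for integers $N\ge0$. The expected number of replacements is then at most
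$$\min\{6\sqrt{ab},\ 6b/\epsilon\}\le f/10.$$
An adversary that stops after $f$ replacements is legal, and departs from this process with probability at most $0.1$. Against it, $I\in V$ with probability at least $3/4$. This proves Eq. (7).

If $a=R$, the whole transcript is independent of $I$, so $\bar P(I\in V)=k/n\le1/2$. Therefore $b\le f\epsilon/60$ is impossible, and every correct algorithm has $R>f^2/(3600b)$.

*Adding the levels.* Let $a=\lfloor f^2/(3600b)\rfloor$ for the adaptive adversary. For the oblivious adversary let $a=0$, in which case the conclusion of Eq. (7) holds without any replacement.

Put $u_1=10^5b$ and $u_{\ell+1}=e^{u_\ell}$. If $u_1>\log n$, then both $\log^*_b(n)$ and $\log^*_{bs}(n)$ are $O(1)$, and $R\ge a$ proves the claim. Otherwise, let $L$ be the last index with $u_L\le\log n$, and let $\ell_0$ be the first index with $u_{\ell_0}\ge s$. Define
$$r_1=a+1,\qquad r_{\ell+1}=\begin{cases}r_\ell+1,&\ell<\ell_0,\\ r_\ell+f+1,&\ell\ge\ell_0.\end{cases}$$
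Suppose $R\le r_L$, and add empty rounds so that $R=r_L$. Set $H=(a,R]$, $A_\ell=(a,r_\ell]$ and $\tau_L=R$. For $\ell_0\le\ell<L$, let $\pi$ give mass $2^{-\ell-1}$ to $D_\ell=(r_\ell,r_\ell+f]$. Give the remaining mass, which is at least $1/2$, to $\varnothing$.

Condition (a) of Lemma 5 is immediate. Condition (b) holds because round $a+1$ is planned independently of $I$, so that $\epsilon^2\bar{\mathbf E}N_I(A_1)\le b$.

For (c), use Eq. (2) with $D=\varnothing$ if $\ell<\ell_0$ or $\ell=L$. Here $\tau_\ell=r_\ell$ and $\kappa(\varnothing)\le\log2$. For the other $\ell$, use $D=D_\ell$. Here $\tau_\ell=r_\ell+f$ and
$$\kappa(D_\ell)\le\log(s2^{\ell+1})\le\log u_\ell+\ell+1\le u_\ell/4.$$
Also $\log k\le b\le10^{-5}\log n$, so $k\le\sqrt n/4$. Lemma 5 gives $\bar P(I\in V)\le0.35$, which contradicts Eq. (7). Hence
$$R>r_L=a+L+f\max\{0,L-\ell_0\}.$$

Finally, $\log^*u_\ell=\log^*b+\ell\pm O(1)$. From $u_{L+1}>\log n$ we get $L\ge\log^*n-\log^*b-O(1)$. Either $\ell_0=1$ or $u_{\ell_0-1}<s$, so $\ell_0\le\log^*(bs)-\log^*b+O(1)$. Thus $L\ge\log^*_b(n)-O(1)$ and $\max\{0,L-\ell_0\}\ge\log^*_{bs}(n)-O(1)$. □

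**Proof of Lemma 7**

Put $u_1=\mathrm{ilog}^{(L)}(n)\ge120j\log(wk/\delta)$, so that $u_1>100$ and $u_L=\log n$. Suppose that a correct algorithm has
$$T\le10^{-5}\,\frac{f+1}{j}\cdot\frac{nu_1}{\epsilon^2}.$$
Both $f+1$ and $k$ are at most $e^{u_1/120}$. Hence $k\le\sqrt n/4$, and condition (a) of Lemma 5 holds whenever $|U|\ge n/2$.

*Case 1: oblivious round faults, $L=R-f$.* Use no decoys, so that $\pi(\varnothing)=1$ and $P_0$ does not depend on $H$. Choose a round $a\le f+1$ with at most $T/(f+1)$ expected pulls under $P_0$. Set $H=[a,a+L-1]$, $A_\ell=[a,a+\ell-1]$ and $\tau_L=R$.

Since $\Lambda_i(a-1)=1$, we have $\bar{\mathbf E}N_I(A_1)\le T/((f+1)|U|)$, which gives (b). Eq. (2) with $D=\varnothing$ gives (c). So $\bar P(I\in V)\le0.35$. But $|H|=R-f$, so correctness requires $\bar P(I\in V)\ge3/4$.

*Case 2: adaptive round faults, $L=R-2f$.* Make $k$ fixed arms *anchors*. Their rewards are Bernoulli$(1/2+2\epsilon)$ under every law and are never altered, so they do not affect likelihood ratios. Let $U$ be the other arms. Without a needle, the only $\epsilon$-optimal set is the set of anchors. With a needle, that set is not $\epsilon$-optimal.

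Use no decoys, and choose $a$ and $A_\ell$ as in Case 1. Set $\tau=\tau_L=R-f$ and $H=[a,a+L-1]\cup(\tau,R]$. Then $a+L-1\le\tau$ and $|H|=R-f$. Conditions (b) and (c) hold as before, so
$$\bar P(\Lambda_I(\tau)>\sqrt n)\le0.1. \tag{8}$$

On the instance without a needle, consider the following adversary. It does nothing through round $\tau$. It then draws an arm $i\in U$ with probability proportional to $\Lambda_i(\tau)$, and shows that arm high in the last $f$ rounds. This draw has the posterior distribution of $I$ under $\bar P$. So, given the first $\tau$ rounds, the rest of the transcript has the same law as under $\bar P$.

Let $\phi$ be the conditional probability, given those rounds, that the output is not the set of anchors. Correctness gives $\mathbf E_0\phi\le1/4$ and $\bar{\mathbf E}\phi\ge3/4$. Put
$$X=\frac1{|U|}\sum_{i\in U}\Lambda_i(\tau)\,\mathbf 1\{\Lambda_i(\tau)\le\sqrt n\}.$$
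For $i\ne i'$, the product $\Lambda_i(\tau)\Lambda_{i'}(\tau)$ is the likelihood ratio of the law in which both arms are shown high in $H$. Its expectation under $P_0$ is therefore 1. Hence $\mathbf E_0X^2\le1+\sqrt n/|U|\le1.1$. By Eq. (8), the Cauchy–Schwarz inequality and $\phi^2\le\phi$,
$$\bar{\mathbf E}\phi\le0.1+\mathbf E_0[X\phi]\le0.1+\sqrt{1.1/4}<3/4,$$
a contradiction.

*Case 3: arm faults.* It suffices to treat the oblivious adversary. Put $r_\ell=j+(\ell-1)(f+1)$, so that $r_L=R-2f$. Set $H=[R-f]$ and $\tau_L=R$. Let $\pi$ assign the following masses, adding them if sets coincide:

- $1/2$ to $[f]$;
- $\frac14\binom{f+1}{j}^{-1}$ to $[f+j]\setminus A$, for each $j$-element set $A\subseteq[f+1]$;
- $2^{-\ell-1}$ to $(r_\ell,r_\ell+f]$, for $2\le\ell\le L$;
- the remaining mass to $\varnothing$.

Eq. (2) with $D=[f]$ gives $\Lambda_i(t)\le2$ for $t\le f$. By Eq. (6), $\bar{\mathbf E}N_I([f+1])\le2T/n$. Let $A_1$ consist of the $j$ rounds $t\le f+1$ with the smallest $\bar{\mathbf E}N_I(\{t\})$. Then
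$$\bar{\mathbf E}N_I(A_1)\le\frac{2jT}{(f+1)n},$$
which gives (b).

For $\ell\ge2$, set $A_\ell=[r_\ell]$. Then $H\cap[\tau_\ell]=[r_\ell+f]$ for every $\ell\le L$. Apply Eq. (2) with $D=[r_\ell+f]\setminus A_\ell$, which is one of the sets listed above. For $t\le\tau_\ell$, we have $(H\setminus D)\cap[t]=A_\ell\cap[t]$.

For $\ell=1$, we have $\kappa(D)\le\log4+j\log(f+1)\le u_1/4$. For $\ell\ge2$, we have $\kappa(D)\le\ell+1\le u_\ell/4$. So (c) holds, and Lemma 5 gives $\bar P(I\in V)\le0.35$. Since $|H|=R-f$, this contradicts correctness. □
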